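# Self-Clocked Distributed Dual Averaging Is Near-Optimal on Every Asynchronous Network

Claude

*Autonomous unpublished manuscript*

***Abstract*— Distributed optimization algorithms are usually tuned to a class of networks and are at best optimal for its worst member. We present an algorithm, Self-Clocked Distributed Dual Averaging, that is nearly optimal on each network separately. It minimizes an average of $n$ convex Lipschitz functions over one directional links, under any pattern of topology changes, delays, message losses and stalled nodes. It knows nothing about this pattern and makes at most one proximal step each time a node wakes up. Yet at every node and at every time, its expected error is within a factor $O(\log n)$ of the best guarantee available to an algorithm that knows the whole pattern in advance and makes any number of local oracle calls. We identify that guarantee, up to the same factor, with a combinatorial quantity defined by the consistent cuts of the execution.**

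## I. Introduction

This paper introduces Self-Clocked Distributed Dual Averaging (SC-DDA) and proves that it is nearly optimal on every individual communication schedule. As far as communication is concerned, advance knowledge of the network is therefore worth at most a logarithmic factor in nonsmooth convex optimization.

The question comes from Tsianos, Lawlor and Rabbat [1]. They argued that a practical method must work with one directional messages, tolerate delays, avoid waiting for slow nodes, and need little information about the network. Their PS-DDA algorithm combines distributed dual averaging [2] with push-sum [3] and converges at rate $O(T^{-0.5})$ on a fixed graph. Both its constant and its step size depend on spectral and stationary quantities of the protocol. They left open the scaling with the network, the analysis of time varying protocols, and the benefit of asynchrony when some nodes are slow.

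Later work treats these questions one class of networks at a time. Push-sum methods converge on time varying digraphs and under bounded delays, with constants that can be exponential in $n$ [4], [5]. The methods of [6] allow unbounded delays but converge inexactly. The optimal number of communication rounds is of order $1/\epsilon$ on fixed undirected graphs [7]–[9] and on time varying balanced graphs with a known condition number [10]. There the dependence on the network is optimal for the worst graph in the class. Zhang and Jaillet [11] replace the largest update period by an average period, for periodic updates fixed in advance. Tyurin [12] obtains tight bounds for stochastic optimization under arbitrary computation speeds. Woodworth et al. [13] prove lower bounds for arbitrary dependency graphs when all machines query the same objective.

We ask for one algorithm that competes, on each schedule, with the best algorithm designed for that schedule. In distributed graph algorithms this is called universal optimality [14]. To our knowledge, no such result was known for the problem of [1]. Our proof has three parts:

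1. A coordinating node can run a form of dual averaging that is stable under any delays, using a clock set by the replies it receives.
2. In every schedule, a randomly chosen node is a good coordinator.
3. A lower bound shows that no algorithm does much better.

The result has costs relative to PS-DDA. We use the Euclidean norm, nodes have labels and know $n$, and a message may carry $n+1$ vectors. The optimality statement concerns communication, since local oracle calls are not charged.

Sections II and III define schedules and their imbalance. Section IV gives the algorithm and the main theorems. Section V draws consequences for slow nodes, delays and time varying networks, and Section VI replaces proximal steps by subgradient steps. The proofs are in Section VII, and Section VIII concludes.

## II. Asynchronous Schedules

Each of $n\ge 2$ nodes holds a convex $L$-Lipschitz function $h_i:\mathbb{R}^d\to\mathbb{R}$. The problem is

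$$\text{minimize}\quad f(x)=\frac1n\sum_{i=1}^n h_i(x)\quad\text{subject to}\quad x\in\mathcal X, \tag{1}$$

where $\mathcal X$ is a known closed convex set containing $0$, and some minimizer satisfies $\|x^*\|\le R$. The oracle of node $i$ returns either a value and a subgradient of $h_i$ at a chosen point or, for chosen $\kappa>0$ and $p\in\mathbb R^d$, the proximal point

$$x=\underset{y\in\mathcal X}{\operatorname{argmin}}\Big\{h_i(y)+\frac\kappa2\|y\|^2-\langle p,y\rangle\Big\}. \tag{2}$$

In the second case, the vector $g=p-\kappa x$ satisfies

$$h_i(x)-h_i(u)\le\langle g,x-u\rangle\qquad\text{for all }u\in\mathcal X. \tag{3}$$

In an *event*, a node reads what has reached it, calls its oracle and sends messages. Following Lamport [15], write $e\prec e'$ if information can pass from the end of $e$ to the start of $e'$ through local memory and delivered messages. A *schedule* $\mathcal S$ is a finite partially ordered set $(E,\prec)$ partitioned into chains $E_1,\dots,E_n$, where $E_i$ contains the events of node $i$. We assume nothing else about it. The schedule is fixed by the environment, independently of the algorithm's random choices.

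Our benchmark $\mathrm{Opt}(\mathcal S)$ is the infimum, over algorithms designed for $\mathcal S$, of the worst case of $\mathbb E f(\hat x)-f(x^*)$ over all dimensions and instances. These algorithms may share randomness and send messages of any size. They may make any number of oracle calls per event, provided it is bounded independently of $d$. Their output $\hat x\in\mathcal X$ may use the information of all events.

## III. The Imbalance of a Schedule

A *cut* is a set $D\subseteq E$ that contains all predecessors of its elements. It describes a possible intermediate state of the computation. Given weights $\omega_e\ge0$ on the events, define

$$W_i(D)=\sum_{e\in D\cap E_i}\omega_e,\qquad W(D)=\frac1n\sum_{i=1}^nW_i(D),\qquad \Delta_i(D)=W_i(D)-W(D).$$

Thus $\Delta_i(D)$ measures how far node $i$ is ahead of the average in state $D$. For a probability distribution $\nu$ on cuts, let $\|\Delta_i\|_\nu^2=\sum_D\nu(D)\Delta_i(D)^2$. Put

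$$\delta(\omega)=\max_\nu\frac1n\sum_{i=1}^n\|\Delta_i\|_\nu,\qquad \beta(\mathcal S)=\min\Big\{1,\ \inf_{\omega:\,W(E)=1}\delta(\omega)\Big\}. \tag{4}$$

We call $\beta(\mathcal S)$ the *imbalance*. It is small when work can be assigned to events so that causality alone keeps the nodes in step. For example, with $K$ synchronous all-to-all rounds, equal weights give $\beta\le1/K$. The algorithm never computes $\beta$.

## IV. Self-Clocked Distributed Dual Averaging

We describe the algorithm for $L=R=1$. In general it is applied to $h_i(Rx)/(LR)$ on $\mathcal X/R$.

One node, drawn uniformly before the run, acts as the *hub*. It keeps one *job* $(\alpha,\kappa,p)$ outstanding at each node, including itself. Node $i$ answers a job at its first opportunity with the point $x$ in (2), and we write $g=p-\kappa x$. The hub answers its own job at once and reads that reply at its next event. Every message carries the newest known job or reply for each node, together with the newest known estimate of the hub. No routes or out-degrees are needed.

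The hub stores scalars $A_i,\sigma_i$ and vectors $X_i,z$, all initially zero. Initially all nodes are idle. At each of its events, the hub performs four steps.

*Step 1 (replies).* For each new reply $x$ of a node $i$ to a job $(\alpha,\kappa,p)$, mark $i$ idle and set

$$\sigma_i\leftarrow\rho_i,\qquad A_i\leftarrow A_i+\alpha,\qquad X_i\leftarrow X_i+\alpha x,\qquad z\leftarrow z+\alpha g. \tag{5}$$

Here $\rho_i$ is the value computed at the previous hub event.

*Step 2 (clock).* Find the positive number $\theta\ge\max_iA_i$ for which

$$\frac1n\sum_{i=1}^n\frac{\ell_i^2}{\rho_i}=\sqrt\theta,\qquad\text{where}\quad \ell_i=\theta-A_i,\quad \rho_i=\sqrt{\sigma_i^2+\ell_i^3/\theta}. \tag{6}$$

*Step 3 (dual averaging).* Subject to $\sum_i\mu_i=0$, find the maximizer $(u,\mu_1,\dots,\mu_n)$ of

$$\Psi=\sum_{\text{answered}}\alpha\langle g-\mu_i,x-u\rangle+\sum_{\text{outstanding}}\frac{\alpha}{4\kappa}\|p-\mu_i-\kappa u\|^2-n\sqrt\theta\,\|u\|^2-\sum_{i=1}^n\rho_i\|\mu_i\|^2. \tag{7}$$

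The first two sums run over jobs, with $i$ the node of the job.

*Step 4 (new jobs).* Give each idle node $i$ a job, and publish an estimate, according to

$$\alpha=\ell_i,\qquad\kappa=\frac{\ell_i}{\rho_i},\qquad p=\mu_i+\kappa u,\qquad\qquad \hat x=\frac1{n\theta}\sum_{i=1}^nX_i. \tag{8}$$

Before the first hub event the estimate is $0$.

Up to a constant, the first sum in (7) equals $-\langle z,u\rangle+\sum_i\langle\mu_i,A_iu-X_i\rangle$, so no history is stored. Each $\mu_i$ can be expressed through $u$ and the multiplier of the constraint. Step 3 therefore takes $O(nd)$ operations.

The lag $\ell_i$ is the part of the clock that node $i$ has not yet accounted for. Equation (6) advances the clock as far as the lags permit. A node that lags repeatedly acquires a large $\rho_i$ and then holds the clock back less.

Several ingredients have precedents. Step 3 is dual averaging [16] applied to the inner products used in projective splitting [17]. The terms for outstanding jobs are related to wave variables [18] and indefinite least squares [19]. The weights $\rho_i$ resemble those of AdaGrad [20], with lags in place of gradients.

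*Theorem 1:* There is an absolute constant $C$ such that, for every schedule $\mathcal S$ and every instance of (1), the last estimate of SC-DDA satisfies

$$\mathbb E f(\hat x)-f(x^*)\le C\,LR\,\beta(\mathcal S)\log n,\qquad\text{while}\qquad \mathrm{Opt}(\mathcal S)\ge\tfrac15LR\,\beta(\mathcal S). \tag{9}$$

The expectation is over the hub. In particular, the expected error is at most $5C\,\mathrm{Opt}(\mathcal S)\log n$. For every fixed hub, the same bounds hold with $n$ in place of $\log n$.

Any event and its predecessors form a schedule, and nothing outside that schedule can affect the event. Theorem 1 therefore applies to the estimate held by every node at every time.

A second theorem describes each run. Let $I_{ik}$ be the set of hub events at whose end the $k$-th job of node $i$ is outstanding. For each $i$, these sets partition the hub's events. Define

$$Q=\min_\pi\frac1n\sum_{i=1}^n\Big(\sum_k\pi(I_{ik})^3\Big)^{1/2}\le1, \tag{10}$$

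where $\pi$ ranges over probability distributions on the hub's events.

*Theorem 2:* For any hub and any timing of the replies, after each hub event,

$$f(\hat x)-f(x^*)\le\frac{60LR}{\sqrt\theta}\qquad\text{and}\qquad\frac1{\sqrt\theta}\le14\,Q. \tag{11}$$

The clock thus certifies the error, which lets us avoid relying on a single hub. Run $k$ copies with independent hubs and keep the estimate with the largest clock. The proof of Theorem 1 bounds $\mathbb EQ$, so by Markov's inequality the error is $O(\mathrm{Opt}(\mathcal S)\log n)$ with probability at least $1-2^{-k}$. With one copy per node, this bound is deterministic.

## V. Slow Nodes, Delays and Time Varying Networks

Suppose the hub starts at time $0$ and we observe it at time $T$. Let $\tau_{ik}$ be the length of time, up to $T$, for which job $k$ of node $i$ is outstanding. Give each hub event a probability proportional to the time until the next one, or until $T$ for the last. Theorem 2 yields

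$$f(\hat x)-f(x^*)\le\frac{840LR}{T}\cdot\frac1n\sum_{i=1}^n\Big(\frac1T\sum_k\tau_{ik}^3\Big)^{1/2}. \tag{12}$$

Since $\sum_k\tau_{ik}=T$, each node contributes the root mean square over time of its round trip.

*Slow nodes.* If the round trips of node $i$ take at most $r_i$, the error is $O(LR\,\bar r/T)$ with $\bar r=\frac1n\sum_ir_i$. A synchronous method pays $\max_ir_i$. Dependence on an average also appears in [11], but here the updates need not be periodic and the $r_i$ need not be known. A node that never answers adds only $O(LR/n)$.

*Outages.* Suppose the nodes other than the hub are unreachable in turn, each for time $T/(n-1)$, and otherwise answer within time $r$. Waiting for all nodes permits only $O(n)$ rounds, with a guarantee of order $LR/n$. Averaging the nodes' worst delays gives the same order. In contrast, (12) gives $O(LR(n^{-3/2}+r/T))$.

*Time varying digraphs.* If the union of the graphs over any $B$ consecutive steps is strongly connected, then $r_i\le2nB$. The error is $O(LR\,nB/T)$, without knowledge of $B$.

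*Unbounded delays.* Consider an infinite schedule in which each node has infinitely many events and each event has finitely many predecessors. If every event precedes some event of every node, then for any $M$ we can choose $M$ hub events with no two in the same $I_{ik}$. Hence $Q\le1/M$ eventually, and all nodes converge.

Otherwise, some node hears of at most $k$ events of some node $i$, for a finite $k$. On that node's past we always have $Q\ge1/(n(k+1))$. By Lemmas 4 and 5 below, no algorithm has worst case error tending to zero there. So SC-DDA converges at all nodes whenever any algorithm can guarantee this.

## VI. Subgradient Steps

The proximal oracle can be replaced by subgradient steps using the sliding idea of [9]. Fix $0<\epsilon\le LR$, and let $\Theta=(61LR/\epsilon)^2$ and $a=\Theta^{-1/2}$. In the normalized problem, node $i$ keeps a vector $y$, initially $0$, from one job to the next. Given a job, it sets $w=\alpha/\lceil\alpha\rceil$ and repeats $\lceil\alpha\rceil$ times

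$$x_s=\Pi_{\mathcal X}\Big(\frac{y+awp}{1+aw\kappa}\Big),\qquad y\leftarrow x_s-aw\,\xi_s,\quad \xi_s\in\partial h_i(x_s), \tag{13}$$

where $\Pi_{\mathcal X}$ is the Euclidean projection. It replies with the average of the points $x_s$. The hub stops when $\theta\ge\Theta$.

*Theorem 3:* When this variant stops, $f(\hat x)-f(x^*)\le\epsilon$. Suppose each node has one event per time step, with one subgradient evaluation, and that delivering a job to node $i$ and returning the reply take at most $r_i\ge1$ steps in total. Then the hub stops within

$$O\big((LR/\epsilon)^2+\bar r\,LR/\epsilon\big)\ \text{steps}. \tag{14}$$

This is the time model of [1], and the leading term does not depend on the network. The proof is in the Appendix.

## VII. Proofs of Theorems 1 and 2

Throughout, $L=R=1$.

### A. The clock

Equation (6) says that the numbers

$$\varphi_i=\frac{\ell_i^2}{\rho_i\sqrt\theta}=\Big(\frac{\sigma_i^2\theta}{\ell_i^4}+\frac1{\ell_i}\Big)^{-1/2} \tag{15}$$

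have mean one, where $\varphi_i=0$ if $\ell_i=0$. For fixed $A_i$ and $\sigma_i$, both $\varphi_i$ and $\rho_i$ are continuous and strictly increasing in $\theta$, and $\varphi_i\to\infty$.

At the first hub event, $\theta=\rho_i=1$. A reply lowers $\ell_i$ and raises $\sigma_i$, so it lowers $\varphi_i$ at the current clock value. By induction, (6) always has a unique solution, the clock increases strictly after a reply, and every job has $\alpha>0$. By (5), $\rho_i$ never decreases.

*Lemma 1:* After each hub event, $\frac1n\sum_i\rho_i\le12\sqrt\theta$ and $\theta^{-1/2}\le14Q$.

*Proof:* Fix a node $i$. Let $a_k$ and $b_k$ be the clock values at the first and last events of $I_{ik}$, and let $\rho_{ik}$ be the value of $\rho_i$ at the last one. Put $a_0=b_0=\rho_{i0}=0$. During $I_{ik}$ we have $A_i=a_{k-1}$ and $\sigma_i=\rho_{i,k-1}$. Therefore

$$a_k\le b_k<a_{k+1},\qquad \rho_{ik}^2-\rho_{i,k-1}^2=\frac{(b_k-a_{k-1})^3}{b_k}. \tag{16}$$

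Regard each Step 2 as raising the clock continuously, starting from $0$ at the first event. Write $\ell_i(s),\rho_i(s),\varphi_i(s)$ for the values as it passes $s$. By monotonicity, $\frac1n\sum_i\varphi_i(s)\le1$.

For $s\in(a_{k-1},b_k]$ we have $\ell_i(s)\ge s-a_{k-1}$ and $\rho_i(s)\le\rho_{ik}$. Hence

$$\rho_{ik}-\rho_{i,k-1}\le\frac{(b_k-a_{k-1})^3}{b_k\rho_{ik}}\le3\int_{a_{k-1}}^{b_k}\frac{\ell_i(s)^2}{s\rho_i(s)}\,ds=3\int_{a_{k-1}}^{b_k}\frac{\varphi_i(s)}{\sqrt s}\,ds.$$

Each $s$ lies in at most two of these intervals. Summing over $k$ and averaging over $i$ gives $\frac1n\sum_i\rho_i\le6\int_0^\theta s^{-1/2}ds=12\sqrt\theta$.

For the second claim, let $\varphi_{ik}$ be the last, and hence largest, value of $\varphi_i$ on $I_{ik}$. By (16) and concavity of $t\mapsto t^{1/4}$,

$$\sum_k\varphi_{ik}^{3/2}=\sum_kb_k^{1/4}\,\frac{\rho_{ik}^2-\rho_{i,k-1}^2}{\rho_{ik}^{3/2}}\le4\theta^{1/4}\rho_i^{1/2}.$$

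Take $\pi$ attaining (10), and put $q_i=(\sum_k\pi(I_{ik})^3)^{1/2}$. Average the identity $\frac1n\sum_i\varphi_i=1$ with respect to $\pi$ and apply Hölder's inequality twice:

$$1\le\frac1n\sum_{i,k}\pi(I_{ik})\varphi_{ik}\le\frac1n\sum_i\big(16\sqrt\theta\,q_i^2\rho_i\big)^{1/3}\le\Big(16\sqrt\theta\,Q^2\cdot\frac1n\sum_i\rho_i\Big)^{1/3}.$$

Thus $1\le192\,\theta Q^2$. ∎

### B. Stability under arbitrary delays

*Lemma 2:* On the subspace $\sum_i\mu_i=0$, the function $\Psi$ is strictly concave and nonpositive, both in Step 3 and after Step 4.

*Proof:* On this subspace, $\sum_iA_i\langle\mu_i,u\rangle=-\sum_i\ell_i\langle\mu_i,u\rangle$. Suppose node $i$ has an outstanding job of weight $\alpha$, issued when $\rho_i$ had the value $\rho'$. The clock has only advanced since then, so

$$\alpha\le\ell_i,\qquad\rho'\le\rho_i,\qquad \alpha^2/\rho'\le\ell_i^2/\rho_i.$$

The last inequality holds because $\ell_i^2/\rho_i=\sqrt\theta\,\varphi_i$ increases with $\theta$. Since $\kappa=\alpha/\rho'$, node $i$ contributes to the quadratic part of $\Psi$ the amount

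$$\Big(\frac\alpha2-\ell_i\Big)\langle\mu_i,u\rangle+\Big(\frac{\rho'}4-\rho_i\Big)\|\mu_i\|^2+\frac{\alpha^2}{4\rho'}\|u\|^2\le-\frac{\rho_i}4\|\mu_i\|^2+\frac{3\ell_i^2}{4\rho_i}\|u\|^2.$$

Here we used $\ell_i\|\mu_i\|\|u\|\le\frac{\rho_i}{2}\|\mu_i\|^2+\frac{\ell_i^2}{2\rho_i}\|u\|^2$. The same bound holds for an idle node. By (6), the whole quadratic part is at most $-\frac14\big(n\sqrt\theta\|u\|^2+\sum_i\rho_i\|\mu_i\|^2\big)$, which proves strict concavity.

At the first Step 3, $\max\Psi=0$. We show that this maximum never increases. Since $g+\kappa x=p$,

$$\langle g-\mu_i,x-u\rangle\le\frac1{4\kappa}\|p-\mu_i-\kappa u\|^2 .$$

So Step 1 can only lower $\Psi$ pointwise. The same is true of Step 2, because $\theta$ and the $\rho_i$ do not decrease. Step 4 adds squares that vanish, along with their gradients, at the current maximizer. The new function is still concave, so it has the same maximizer and the same maximum. ∎

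*Proof of Theorem 2:* The second inequality is in Lemma 1. For the first, put $\hat x_i=X_i/\theta$. This is a convex combination of the replies of node $i$ and the point $0$, which has weight $\ell_i/\theta$. The estimate $\hat x$ is the mean of the $\hat x_i$, so it lies in $\mathcal X$.

Take $\xi_i\in\partial h_i(\hat x)$ and $\mu_i=\xi_i-\frac1n\sum_l\xi_l$. Then $\|\mu_i\|\le2$, $\sum_i\mu_i=0$ and

$$\sum_i\big(h_i(\hat x)-h_i(\hat x_i)\big)\le\sum_i\langle\xi_i,\hat x-\hat x_i\rangle=-\sum_i\langle\mu_i,\hat x_i\rangle.$$

Using convexity, (3) and $h_i(0)-h_i(x^*)\le1$, we obtain

$$\begin{aligned}
n\theta\big(f(\hat x)-f(x^*)\big)&\le\sum_{\text{answered}}\alpha\big(\langle g,x-x^*\rangle-\langle\mu_i,x\rangle\big)+\sum_i\ell_i\\
&=\sum_{\text{answered}}\alpha\langle g-\mu_i,x-x^*\rangle+\sum_i\ell_i\big(1+\langle\mu_i,x^*\rangle\big)\\
&\le n\sqrt\theta+4\sum_i\rho_i+3\sum_i\ell_i .
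\end{aligned} \tag{17}$$

The last line uses $\Psi(x^*,\mu)\le0$. By Lemma 1, $\sum_i\rho_i\le12n\sqrt\theta$. By (6) and Cauchy–Schwarz, $\sum_i\ell_i\le\sqrt{12}\,n\sqrt\theta$. The right side of (17) is therefore below $60n\sqrt\theta$. ∎

### C. A random node is a good hub

Let $Q_j$ be the value of (10) when $j$ is the hub, with $Q_j=1$ if $j$ has no event. It depends only on $\mathcal S$ and $j$.

Fix weights with $W(E)=1$ and write $\delta=\delta(\omega)$. Taking $\nu$ to be a point mass in (4), and using $\sum_i\Delta_i(D)=0$, we see that every cut satisfies

$$\frac1n\sum_i\Delta_i(D)_+=\frac1n\sum_i\Delta_i(D)_-\le\frac\delta2. \tag{18}$$

The next lemma is the source of the logarithm. It plays a role similar to that of Bourgain's embedding [21] for static metrics.

*Lemma 3:* For any nonempty family of at most $n$ cuts $D_l$,

$$W\Big(\bigcup_lD_l\Big)\le\max_lW(D_l)+\delta\lceil\log_2n\rceil,\qquad W\Big(\bigcap_lD_l\Big)\ge\min_lW(D_l)-\delta\lceil\log_2n\rceil.$$

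*Proof:* A cut meets $E_i$ in an initial segment, so $W_i(D\cup D')=\max\{W_i(D),W_i(D')\}$. By (18), $W(D\cup D')\le\max\{W(D),W(D')\}+\delta$. Unions of cuts are cuts, so we can merge the family in pairs $\lceil\log_2n\rceil$ times. The argument for intersections is symmetric. ∎

*Lemma 4:* We have $\frac1n\sum_jQ_j=O(\beta(\mathcal S)\log n)$ and $\max_jQ_j\le648\,n\beta(\mathcal S)$.

*Proof:* We show that for every $\Lambda>\Lambda_0:=2\delta\lceil\log_2n\rceil$,

$$\frac1n\,\#\{j:Q_j>108\Lambda\}\le\frac{6\delta}\Lambda. \tag{19}$$

Since $Q_j\le1$, we may assume $\Lambda\le1/6$. For an event $o$, consider the two cuts

$$P(o)=\{e:e\preceq o\},\qquad N(o)=\{e:o\not\preceq e\}.$$

The first contains the events that $o$ has heard of. The second contains those that have not heard of $o$.

*Most nodes are timely.* Let $0<s\le1/2$. Let $o_j(s)$ be the first event $o$ of node $j$ with $W_j(P(o))\ge s$. This event also satisfies $W_j(N(o))<s$. Call $j$ *timely at $s$* if $o=o_j(s)$ exists and

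$$W(P(o))\ge s-\Lambda,\qquad W(N(o))\le s+\Lambda. \tag{20}$$

If $o_j(s)$ does not exist, then $\Delta_j(E)<-1/2$. By (18), this happens for at most a fraction $\delta$ of the nodes.

Next, let $D$ be the union of $P(o_j(s))$ over the nodes that violate the first inequality in (20), if there are any. Lemma 3 gives $W(D)\le s-\Lambda/2$, whereas $W_j(D)\ge s$ for each such node. By (18), these nodes form a fraction at most $\delta/\Lambda$. Intersecting the cuts $N(o_j(s))$ gives the same bound for the second inequality. So at most a fraction $3\delta/\Lambda$ of the nodes are not timely at $s$.

Consider the levels $s_m=3\Lambda m$ for $1\le m\le\lfloor1/(6\Lambda)\rfloor$. By Markov's inequality, all but a fraction $6\delta/\Lambda$ of the nodes are timely at half of these levels or more. Fix such a node $j$ as the hub. Keep only its timely levels, whose number is $M\ge1/(24\Lambda)$, and write $o_m=o_j(s_m)$.

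The events $o_m$ are distinct. If one event $o$ served two levels, (20) would give $W(P(o))\ge W(N(o))+\Lambda$. But $W_i(P(o))\le W_i(N(o))$ for every $i\ne j$. Then (18) would give $(n-1)\Lambda/n\le\delta$, contradicting $\Lambda>2\delta$.

*Long jobs force imbalance.* Consider a job for a node $i\ne j$, issued at hub event $o$, and put $c=W_i(N(o))$. Suppose it is outstanding at the end of $o_m$. Then no event of $i$ lies after $o$ and before $o_m$, so $P(o_m)\cap E_i\subseteq N(o)$. Also $N(o)\subseteq N(o_m)$. Hence $W_i(P(o_m))\le c\le W_i(N(o_m))$, and (20) gives

$$\Delta_i(P(o_m))^2+\Delta_i(N(o_m))^2\ge\big(|s_m-c|-\Lambda\big)_+^2. \tag{21}$$

Suppose the job is outstanding at $t$ of the events $o_m$. Their levels are at least $3\Lambda$ apart, so the $l$-th closest to $c$ is at distance at least $3\Lambda(l-1)/2$ from it. The right sides of (21) therefore add up to at least

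$$\frac{\Lambda^2}4\sum_{l=1}^t(l-1)^2\ge\frac{\Lambda^2}{24}(t^3-t).$$

Let $t_{ik}$ be the number of events $o_m$ in $I_{ik}$. Let $\nu$ be uniform on the $2M$ cuts $P(o_m),N(o_m)$, counted with multiplicity. Summing over the jobs of node $i$ gives

$$\sum_kt_{ik}^3\le M\Big(1+\frac{48\|\Delta_i\|_\nu^2}{\Lambda^2}\Big).$$

This also holds for $i=j$, since each $I_{jk}$ is a single event. Taking $\pi$ uniform on the $o_m$ in (10), we find

$$Q_j\le\frac1M\Big(1+\frac{7\delta}\Lambda\Big)\le108\Lambda,$$

which proves (19).

*Averaging over the hub.* If $\Lambda>6n\delta$, the right side of (19) is below $1/n$, so the left side is zero. Thus $\max_jQ_j\le648n\delta$, and

$$\frac1n\sum_jQ_j\le108\Big(\Lambda_0+\int_{\Lambda_0}^{6n\delta}\frac{6\delta}\Lambda\,d\Lambda\Big)\le108\,\delta\big(2\lceil\log_2n\rceil+6\ln(3n)\big).$$

Take the infimum over $\omega$ and recall that $Q_j\le1$. ∎

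Theorem 2 and Lemma 4 give the upper bounds in Theorem 1. A hub with no events leaves the estimate at $0$, whose error is at most $1=Q_j$.

### D. The lower bound

We obtain a hard instance by duality and hide it by a random rotation, as in [22]. The offsets proportional to $\|x\|$ follow [23].

*Lemma 5:* $\mathrm{Opt}(\mathcal S)\ge\beta(\mathcal S)/5$.

*Proof:* Write $\beta=\beta(\mathcal S)$ and let $\mathcal D$ be the set of cuts. Append to each chain $E_i$ a last element $*_i$ that belongs to no cut, and call the result $\bar E_i$.

*Choice of coefficients.* Let $\mathcal M$ be the set of arrays $m_i(D)=\sqrt{\nu(D)}\,y_i(D)$, where $\nu$ is a distribution on $\mathcal D$ and each $y_i\in\mathbb R^{\mathcal D}$ has norm at most one. This set is compact. It is also convex, because $(m,\nu)\mapsto m^2/\nu$ is jointly convex. Writing $\bar m$ and $\bar y$ for averages over the nodes, define

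$$c(e)=\sum_{D\not\ni e}\big(\bar m(D)-m_i(D)\big)+\mathbf 1[e=*_i],\qquad e\in\bar E_i.$$

If $\omega$ is a probability distribution on each $\bar E_i$, then

$$\frac1n\sum_i\sum_{e\in\bar E_i}\omega_ec(e)=\frac1n\sum_i\sum_Dm_i(D)\Delta_i(D)+1-W(E).$$

The maximum of this expression over $\mathcal M$ is $\delta(\omega)+1-W(E)$. By homogeneity of $\delta$, this is at least $\beta W(E)+1-W(E)\ge\beta$. The minimax theorem now gives an array in $\mathcal M$, with associated $\nu$ and $y_i$, such that

$$\frac1n\sum_i\min_{e\in\bar E_i}c(e)\ge\beta. \tag{22}$$

*The instance.* Let $\mathcal X$ be the unit ball. Draw orthonormal vectors $v_*$ and $v_D$, $D\in\mathcal D$, uniformly in $\mathbb R^d$. For $e\in\bar E_i$, let $k(e)\ge1$ count the elements of $\bar E_i$ at or after $e$. For a small $\gamma>0$, define

$$g_e=\sum_{D\not\ni e}\big(\bar y(D)-y_i(D)\big)v_D+\mathbf 1[e=*_i]\,v_*,\qquad h_i(x)=\frac13\max_{e\in\bar E_i}\big\{\langle g_e,x\rangle+\gamma k(e)\|x\|\big\}. \tag{23}$$

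Since $\|g_e\|\le\sqrt5$, these functions are convex and $1$-Lipschitz for small $\gamma$. The subgradient oracle uses the earliest maximizing piece, with $0$ as the subgradient of the norm at the origin.

The unit vector $u=-\big(v_*+\sum_D\sqrt{\nu(D)}\,v_D\big)/\sqrt2$ satisfies $\langle g_e,u\rangle=-c(e)/\sqrt2$. Also $\sum_ig_{*_i}=nv_*$. With (22), these facts give

$$3f(x^*)\le-\frac\beta{\sqrt2}+\gamma(|E|+1),\qquad 3f(x)\ge\langle v_*,x\rangle+\gamma\|x\|\quad\text{for all }x. \tag{24}$$

*What an algorithm can learn.* Fix an algorithm. Consider an ideal run in which each call at $e\in E_i$ is answered using only the pieces of $h_i$ up to and including $e$. Let $V_e=\{v_D:e\notin D\}$. Cuts are closed under predecessors, so $e'\prec e$ implies $V_{e'}\subseteq V_e$. By induction, everything computed at $e$ in the ideal run is a function of $V_e$ and the algorithm's random seed.

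Let $x$ be a query point or a returned proximal point at $e$, and let $e'\in\bar E_i$ come after $e$. The vector $g_{e'}-g_e$ involves only basis vectors outside $V_e$. Given $V_e$ and the seed, it is uniform on a sphere of radius at most $\sqrt5$ in a subspace of dimension at least $d-|\mathcal D|$. By Chebyshev's inequality,

$$\mathbb P\big(\langle g_{e'}-g_e,x\rangle>\gamma\|x\|\big)\le\frac5{\gamma^2(d-|\mathcal D|)}.$$

The ideal output depends only on the seed and the vectors $v_D$. So the same bound holds for $\mathbb P(\langle v_*,\hat x\rangle<-\gamma\|\hat x\|)$. The number of these exceptions is bounded independently of $d$. With probability tending to one as $d\to\infty$, none of them occurs.

In that case, no later piece exceeds the piece of $e$ at any point used at $e$. Values and subgradients are then the true ones. Proximal points are also the true ones, since $h_i$ dominates its truncation and agrees with it at the truncated minimizer. The real run therefore coincides with the ideal run, and (24) gives $f(\hat x)\ge0$.

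The error is nonnegative on all other outcomes. Letting $d\to\infty$ and then $\gamma\to0$, the worst case expected error is at least $\beta/(3\sqrt2)\ge\beta/5$. ∎

This completes the proof of Theorem 1.

## VIII. Conclusions and Future Work

We have shown that one algorithm attains, up to a factor $O(\log n)$, the best possible guarantee on every asynchronous schedule. That guarantee is determined by the imbalance of the schedule's cuts. No spectral gap, stationary distribution or delay bound enters the algorithm.

Three questions remain open. The first is whether the logarithm is necessary for an algorithm that makes one proximal call per event. It cannot be removed from Lemma 4. On a bounded degree expander run for $T\ge\log n$ synchronous rounds, equal weights and the spectral gap give $\beta=O(1/T)$. However, most nodes are at distance $\Omega(\log n)$ from any hub, so $Q_j=\Omega((\log n)/T)$.

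The second is whether a similar theorem holds when the algorithm and the benchmark are both limited to one subgradient per event. Theorem 3 gives a rate in that model but does not prove optimality on each schedule. The third is how much can be retained with anonymous nodes and messages as short as those of push-sum.

## Appendix

We prove Theorem 3 with $L=R=1$. Let $y$ and $y^+$ be the local vector before and after one step of (13). The optimality condition of the projection and the subgradient inequality give, respectively,

$$w\langle\kappa x_s-p,x_s-x^*\rangle\le\frac{\|y-x^*\|^2-\|x_s-x^*\|^2}{2a},$$

$$w\big(h_i(x_s)-h_i(x^*)\big)\le\frac{\|x_s-x^*\|^2-\|y^+-x^*\|^2}{2a}+\frac{aw^2}2.$$

Add these inequalities. The left side is convex in $x_s$, so Jensen's inequality applies within each job. The right side telescopes across the answered jobs of node $i$. Since $w\le1$ and $A_i\le\Theta$, summing over these jobs gives

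$$\sum\alpha\big(h_i(x)-h_i(x^*)-\langle g,x-x^*\rangle\big)\le\frac1{2a}+\frac{a\Theta}2=\sqrt\Theta. \tag{25}$$

Lemmas 1 and 2 use no property of a reply other than $g+\kappa x=p$. Using (25) in place of (3) adds at most $n\sqrt\Theta$ to (17). Once $\theta\ge\Theta$, the error is therefore at most $61/\sqrt\Theta=\epsilon$.

Now suppose $\theta<\Theta$ at time $T$. A job of node $i$ with weight $\alpha$ is outstanding for time $\tau\le r_i+\lceil\alpha\rceil\le2r_i+\alpha$. Either $\tau\le4r_i$ or $\tau\le2\alpha$, so $\tau^3\le16r_i^2\tau+8\alpha^3$. By (16), the cubes of the job weights of node $i$ sum to at most $\theta\rho_i^2$. Lemma 1, with the distribution $\pi$ used for (12), gives

$$\frac1{\sqrt\Theta}\le14Q\le14\Big(\frac{4\bar r}T+\frac{34\,\Theta}{T^{3/2}}\Big).$$

Hence $T=O(\Theta+\bar r\sqrt\Theta)$, which is (14). ∎
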